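# The Smallest Synthetic-Powered Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic-powered predictive inference calibrates prediction sets on $m$ real and $N$ synthetic points. It aims for coverage $1-\alpha$ when the synthetic distribution is correct, and guarantees a guardrail $1-\alpha-\varepsilon$ when it is not. We determine how small such sets can be, among all procedures valid for i.i.d. data. For $\varepsilon$ of order $m^{-1/2}$, we find the optimal effective sample size with its exact constant. For $\varepsilon=c\sqrt{\alpha(1-\alpha)\log m/m}$ and enough synthetic data, it is $m^{1+c^2+o(1)}$ if $c\le1$ and $m^{(1+c)^2/2+o(1)}$ if $c\ge1$. Methods whose guardrail holds under exchangeability, including the existing ones, cannot exceed $m^{1+c^2/2+o(1)}$. A new rank-based procedure attains the optimum and has finite-sample guarantees. We also find the exact optimal set in the few-shot regime, and bound the value of synthetic data at every sample size.

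## 1 Introduction

### 1.1 Background and motivation

Split conformal prediction [1] turns $m$ calibration points into a prediction set with distribution-free coverage. When $m$ is small, the set is large and unstable. Bashari, Lotan, Lee, Dobriban and Romano [2] proposed to supplement the real points with synthetic ones of unknown quality. Their method, SPI, has nearly nominal coverage when the synthetic data are good, and a weaker guardrail guarantee otherwise. Their later framework, GESPI [3], extends this to other inference problems.

Both methods work by clipping: they compute a threshold using the synthetic data and confine it between two order statistics of the real scores. Their results do not say whether this is the best use of the data. We therefore ask:

*For a given guardrail, how small can a synthetic-powered prediction set be, and which procedure attains that size?*

Related work is discussed in Appendix A.

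### 1.2 Preview of the method and key contributions

Clipping enforces the guardrail separately on every unordered sample. With i.i.d. data this is unnecessary, since a distribution that often produces a moderate disagreement between the two samples must sometimes produce a large one. Our procedure tolerates moderate disagreement and compensates by being conservative when the disagreement is larger. Large disagreements are much rarer under a correct generator, so the compensation costs little there.

We prove four results.

1. The guardrail of such a procedure can be certified, for all real and synthetic distributions, by a one-dimensional maximization (Proposition 3.1).
2. For slack of order $m^{-1/2}$, the optimal effective sample size has an explicit formula (Theorem 3.2). With no slack it is asymptotically $m$, however large $N$ is.
3. When $N$ is polynomial in $m$, we find the optimal exponent and the sharp slack needed to use all $N$ points. The gain over every exchangeability-based method can be polynomial (Theorem 3.3).
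4. For every $m$, synthetic calibration data are worth less than a factor $e$ in the guaranteed error level. For very small $m$, we give the optimal set exactly (Theorem 3.4).

The lower bounds hold at each individual distribution, even for procedures designed with that distribution in mind.

## 2 Problem setup

Put $n=m+1$ and $\sigma^2=\alpha(1-\alpha)$, with $\alpha\in(0,1)$. The real calibration points $Z_1,\dots,Z_m$ and the test point $Z_n$ are i.i.d. from $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Independently, $N\ge1$ synthetic points are i.i.d. from $Q$.

A *procedure* maps the two calibration samples and an independent random seed to a jointly measurable set $\widehat C\subseteq\mathcal Z$. Its section at $x$ is the prediction set for $x$. We require

$$\mathbb P\{Z_n\notin\widehat C\}\le\alpha\quad\text{whenever }P=Q,\tag{N}$$

$$\mathbb P\{Z_n\notin\widehat C\}\le\alpha+\varepsilon\quad\text{for all }P,Q.\tag{G}$$

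The case $\varepsilon=0$ is the goal stated in equation (2) of [2].

### 2.1 Background: oracle sets and effective sample size

We evaluate efficiency at $P=Q=P_\star$. Size is measured by a $\sigma$-finite measure $\mu$ under which $P_\star$ has density $f$. Usually $\mu$ is the feature distribution times Lebesgue or counting measure, so that $\mu(\widehat C)$ is the average length or cardinality.

Let $r=1/f$, and for $Z\sim P_\star$ define

$$\rho(u)=\inf\{t:\mathbb P(r(Z)>t)\le u\},\qquad U(z)=\mathbb P\{r(Z)>r(z)\},\qquad \ell(u)=\int_u^1\rho.$$

If $r(Z)$ has a continuous law, the Neyman–Pearson lemma shows that the smallest set with miscoverage $u$ is $\{U>u\}$, of size $\ell(u)$ [4].

**Assumption 1.** The variable $r(Z)$ has a continuous law and a finite moment of some positive order. The function $\rho$ is differentiable at $\alpha$, with $\kappa=-\rho'(\alpha)>0$.

Define the *excess size* and *effective sample size* of a procedure by

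$$\mathcal E=\mathbb E\,\mu(\widehat C)-\ell(\alpha),\qquad n_{\rm eff}=\frac{\kappa\sigma^2}{2\mathcal E}.$$

With this normalization, randomized split conformal prediction with score $r$ has $n_{\rm eff}\sim m$ (Appendix C.2). Let $n^\star$ be the supremum of $n_{\rm eff}$ over all procedures satisfying (N) and (G). In asymptotic statements, $m\to\infty$ with $\alpha$, $P_\star$ and $\mu$ fixed.

## 3 Methodology

### 3.1 Budget rules

Fix a nonconformity score and a *budget* $h:\{0,\dots,n\}\to[0,n]$. Break ties between scores with independent uniform variables. For a candidate $z$, proceed as follows.

**Step 1. Compare the two samples.** Add $z$ to the real sample and pool all $n+N$ scores. Let $K$ be the number of real points among the $J=\lfloor\alpha(n+N)\rfloor$ largest.

**Step 2. Rank the candidate.** Let $R$ be its rank among the $n$ real scores, counted from the largest.

**Step 3. Spend the budget.** Exclude $z$ if $R\le\lfloor h(K)+\xi\rfloor$, where $\xi$ is uniform on $[0,1)$ and common to all candidates.

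The budget $h\equiv\alpha n$ gives randomized split conformal prediction, and $h(k)=k$ gives conformal prediction on the pooled sample. GESPI clips $k$ to the interval $[\lfloor\alpha n\rfloor,\lfloor(\alpha+\varepsilon)n\rfloor]$. Our budgets exceed $(\alpha+\varepsilon)n$ for some $k$ and are not monotone.

### 3.2 Computing the guardrail

Let $H(n',N',\omega)$ be Fisher's noncentral hypergeometric law, whose mass at $k$ is proportional to $\binom{n'}k\binom{N'}{J-k}\omega^k$.

**Proposition 3.1 (Finite-sample coverage).** *If $P=Q$, a budget rule has miscoverage $\mathbb E_{H(n,N,1)}h/n$. For all $P,Q$, its miscoverage is at most*

$$\frac1n\sup_{\omega>0}\max\big\{\mathbb E_{H(n-1,N,\omega)}h,\ \mathbb E_{H(n,N-1,\omega)}h\big\}.\tag{1}$$

All proofs are in Appendix C. To choose a budget, standardize the count:

$$v=\sigma\sqrt{\frac{mN}{m+N}},\qquad x(k)=\frac{k-\alpha n}{v}.$$

Given a *profile* $d:\mathbb R\to\mathbb R$ and a window width $B$, set

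$$h(k)=\alpha n+v\,\big(d(x(k))-\bar d\,\big)\,\mathbf 1\{|x(k)|\le B\}.\tag{2}$$

Here $\bar d$ is the mean of $d(x(K))$ given $|x(K)|\le B$, under $H(n,N,1)$; take $\bar d=0$ if this event is null. Outside the window, where the samples plainly disagree, the rule is split conformal prediction at level $\alpha$.

If $h$ leaves $[0,n]$ or (1) exceeds $\alpha+\varepsilon$, shrink $h$ linearly toward $\alpha n$ until neither happens. The resulting rule satisfies (N) with equality and satisfies (G), for every $m$, $N$ and score. For the profiles below, no shrinkage is needed once $m$ is large.

### 3.3 Theoretical guarantees

For $b\ge0$, define

$$V(b)=\sup_{\theta>b}\frac{(\theta-b)^2}{e^{\theta^2}-1}.$$

**Theorem 3.2 (The size–guardrail frontier).** *Under Assumption 1, suppose that $N/(m+N)\to w\in(0,1]$ and $\varepsilon m/v\to b\in[0,\infty)$. Then*

$$\frac1{n^\star}\sim\frac1{m+N}+\Big(\frac1m-\frac1{m+N}\Big)V(b).$$

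Since $V(0)=1$, a procedure that keeps the nominal guarantee for all $P,Q$ cannot improve the leading term of the excess size of split conformal prediction. For $b>0$, let $\theta_b$ attain the supremum. The optimal profile is

$$d_b(x)=x-\frac{e^{-\theta_b^2}}{\theta_b}\Big(e^{\theta_bx-\theta_b^2/2}-1\Big).\tag{3}$$

In Theorem 3.2 the gain over $m$ is bounded. Using a much larger synthetic sample requires slightly more slack.

**Theorem 3.3 (The optimal exponent).** *Under Assumption 1, suppose that $N=m^{\gamma+o(1)}$ with $\gamma>1$, and $\varepsilon\sim c\,\sigma\sqrt{\log m/m}$ with $c>0$.*

*(a) We have*

$$n^\star=m^{\min\{\gamma,\,g(c)\}+o(1)},\qquad g(c)=\begin{cases}1+c^2,&c\le1,\\ (1+c)^2/2,&c\ge1.\end{cases}$$

*If $g(c)>\gamma$, then $n^\star\sim N$.*

*(b) Suppose a procedure satisfies (N), and satisfies (G) for every exchangeable law of $(Z_1,\dots,Z_n)$. Then $n_{\rm eff}\le m^{1+c^2/2+o(1)}$.*

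Thus the threshold for using all $N$ synthetic points at full value is $c=\sqrt{\gamma-1}$ when $\gamma\le2$, and $c=\sqrt{2\gamma}-1$ when $\gamma\ge2$. Exchangeability-based methods need $c\ge\sqrt{2(\gamma-1)}$, which is strictly larger.

The guardrails of SPI and conformal GESPI hold under exchangeability. These methods need not satisfy (N) exactly. The proof of (b) covers them as well, once undercoverage is charged at the oracle's rate of $\rho(\alpha)$ units of size per unit of probability.

In Theorems 3.2 and 3.3(a), budget rules approach the optimal constant or exponent to any prescribed accuracy. Their budgets do not depend on $P_\star$. They need only a score that orders points as $r$ does.

### 3.4 Very small calibration sets

The next result is not asymptotic and does not use Assumption 1. Put $e_m=(1+1/m)^m\in[2,e)$.

**Theorem 3.4 (Finite-sample limits).**

*(a) Every procedure satisfying (G) has expected size at least that of randomized split conformal prediction with score $r$, the $m$ real points, and level $\min\{1,e_m(\alpha+\varepsilon)\}$.*

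*(b) Suppose that $\varepsilon=0$, $\alpha\le1/(ne_m)$, $\mu(\mathcal Z)<\infty$, and $r(Z)$ has a continuous law. The minimum expected size is exactly*

$$\mu(\mathcal Z)-\alpha ne_m\max_{0\le u\le1}(1-u)^m\big(\mu(\mathcal Z)-\ell(u)\big).$$

*Let $u_\star$ be a maximizer. An optimal rule outputs $\{U>u_\star\}$ with probability $\alpha ne_m$ if this set contains all real calibration points. Otherwise it outputs $\mathcal Z$.*

The rule in (b) remains valid if $\{U>u_\star\}$ is replaced by any set fitted to the synthetic data.

Part (b) also shows that the factor $e_m$ in (a) is sharp. If nearly all the mass of $\mu$ lies on $\{f=0\}$, the optimal rule excludes nearly a fraction $\alpha ne_m$ of it. Conformal prediction at level $\alpha'$ excludes at most a fraction $\alpha'n$.

## 4 Numerical illustration

When $N\gg m$, Theorem 3.2 gives $n^\star/m\to1/V(b)$. Here $b$ is the slack measured in standard deviations of split conformal coverage.

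| $b$ | 0 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $1/V(b)$, rounded | 1 | 1.7 | 6.5 | 33 | 2000 |

In Theorem 3.3, take $c=1$ and $N=m^2$. The optimal effective sample size is $m^{2+o(1)}$, while clipping gives at most $m^{3/2+o(1)}$.

The setting $m=15$, $\alpha=0.02$ from the experiments of [2] falls under Theorem 3.4(b), since $1/(ne_m)\approx0.0237$. With a nearly perfect classifier, the optimal rule discards about 84% of the wrong labels on average and guarantees 98% coverage. Randomized split conformal prediction discards about 32%, and the deterministic version discards none.

## 5 Discussion

The value of synthetic calibration data is governed by the guardrail. Without slack it is asymptotically nil. With slack of order $\sqrt{\log m/m}$ it is polynomial, and attaining the optimum requires using independence beyond exchangeability.

The results have several limitations. The exact finite-sample optimum remains open outside the range of Theorem 3.4(b). Efficiency is evaluated at $P=Q$, and optimality of budget rules requires the right score, although validity requires neither. Our guardrail is one-sided, whereas SPI also bounds overcoverage. Finally, coverage is averaged over the calibration data, as in [2], and the improvement over clipping relies on that averaging.

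## References

1. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
2. M. Bashari, R. M. Lotan, Y. Lee, E. Dobriban, Y. Romano. Synthetic-powered predictive inference. arXiv:2505.13432, 2025.
3. M. Bashari, Y. Lee, R. M. Lotan, E. Dobriban, Y. Romano. General synthetic-powered inference. ICML, 2026.
4. J. Lei, L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 2014.
5. P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.
6. R. J. Tibshirani, R. F. Barber, A. Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.
7. V. Vovk. Inductive randomness predictors: beyond conformal. 2025.
8. V. Vovk. Universality of conformal prediction under the assumption of randomness. 2025.
9. H. F. Dodge, H. G. Romig. Single sampling and double sampling inspection tables. *Bell Syst. Tech. J.*, 1941.
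10. Q. Chen, B. Li. How synthetic labels improve conformal prediction: a perspective on conditional coverage. arXiv:2609.33482, 2026.
11. L. Tan, T. Zrnic. Valid inference with synthetic data via task exchangeability. arXiv:2606.13629, 2026.
12. J. L. Hodges, E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 1952.
13. P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.
14. D. G. Chapman, H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 1951.
15. E. W. Barankin. Locally best unbiased estimates. *Ann. Math. Statist.*, 1949.
16. L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
17. V. A. Vatutin, V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27, 1982.
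18. R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 1966.
19. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

## A Related work

The guardrail formulation is due to [2, 3], and [3] also argues that slack is essential for gains from synthetic data. Theorem 3.2 quantifies this for set size. Other work uses synthetic labels to improve conditional coverage [10], or learns the generator's error from historical tasks [11].

Conformal prediction with a density score is known to be optimal among methods with exact coverage [5], and among methods valid under exchangeability [6]. Conditions (N) and (G) define a larger class. Vovk [7, 8] showed that i.i.d. validity permits improvements over conformal prediction and identified the factor $e$. The rule in Theorem 3.4(b) is a version of his binary predictor, and of the zero-defect sampling plan of Dodge and Romig [9]. Our contributions there are its exact optimality for expected size and the size comparison in part (a).

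Doing well at one distribution subject to a global constraint is a classical aim [12, 13]. Our lower bounds adapt the Hammersley–Chapman–Robbins inequality [14] and constrained risk inequalities [16]. The likelihood-ratio term in (3) follows the form of locally best unbiased estimators [15]. Proposition 3.1 uses the conditioning behind Fisher's exact test.

## B Technical background

Constants $C,c_0>0$ may depend on $\alpha$, $P_\star$, $\mu$ and fixed tuning parameters.

### B.1 Excess size

Suppose Assumption 1 holds. Under $P_\star$, the variable $U$ is uniform and $r=\rho(U)$ almost surely. On $\{f>0\}$ we have $d\mu=r\,dP_\star$. Put

$$A=\{U<\alpha\},\qquad\lambda=\rho(\alpha)>0,\qquad\Psi(u)=\int_\alpha^u(\lambda-\rho).$$

The function $\Psi$ is convex, and $\Psi(u)\sim\kappa(u-\alpha)^2/2$ near $\alpha$. Hence $\Psi(u)\ge c_0(u-\alpha)^2$ on $[0,1]$. Also $|\rho(u)-\lambda|\le C|u-\alpha|$ on $[\alpha/4,1]$, and Markov's inequality gives $\Psi(u)\le Cu^{-C}$.

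For a set $\widehat C$, define

$$T=P_\star(\widehat C\cap A),\qquad T'=P_\star(\widehat C^c\cap A^c),\qquad I=\int_{\widehat C^c\triangle A}|r-\lambda|\,dP_\star.$$

Subtracting $\ell(\alpha)=\int_{A^c}r\,dP_\star$ from $\mu(\widehat C)$ gives

$$\mu(\widehat C)-\ell(\alpha)=\mu(\widehat C\cap\{f=0\})+\lambda(T-T')+I.\tag{4}$$

Since $\rho$ is monotone,

$$I\ge\Psi(\alpha-T)+\Psi(\alpha+T')\ge\Psi(\alpha-T+T').\tag{5}$$

Let $P_p=pP_\star(\cdot\mid A)+(1-p)P_\star(\cdot\mid A^c)$. Then

$$P_p(\widehat C^c)=p-\frac p\alpha T+\frac{1-p}{1-\alpha}T'.\tag{6}$$

In particular, (N) implies $\mathbb E(T-T')\ge0$, and so $\mathcal E\ge\mathbb EI$. A budget rule with score $r$, $h\ge1$ and equality in (N) excludes $\{f=0\}$, so it has $\mathcal E=\mathbb EI$.

Write $U_{(j)}$ for the $j$th smallest of $U(Z_1),\dots,U(Z_m)$, which has a beta law. If $j\ge j_0=\lfloor\alpha m/2\rfloor$, each fixed negative moment of $U_{(j)}$ is bounded for large $m$, and $\mathbb P\{U_{(j)}<\alpha/4\}$ is exponentially small. Thus $\Psi(U_{(j)})$ is bounded in $L^2$. If $j=\alpha m+O(\sqrt m)$, then $\mathbb E(U_{(j)}-\alpha)^4=O(m^{-2})$, so

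$$m\Psi(U_{(j)})\text{ is bounded in }L^2.\tag{7}$$

### B.2 Hypergeometric estimates

Let $(n',N')$ be $(n,N)$, $(n-1,N)$ or $(n,N-1)$. Write $\mathbb P_\theta$ for the law of $x=x(K)$ when $K\sim H(n',N',e^{\theta/v})$, and put $L=\log m$.

**Lemma B.1.** *Suppose $N/(m+N)\to w>0$.*

*(i) The law $\mathbb P_\theta$ is stochastically increasing in $\theta$.*

*(ii) If $\theta_m\to\theta\in\mathbb R$, then $\mathbb P_{\theta_m}$ converges to $\mathcal N(\theta,1)$, together with all moments.*

*(iii) Fix $a\in\mathbb R$ and $y>0$. Under $\mathbb P_{a\sqrt L}$, the mean of $x$ is $(a+o(1))\sqrt L$ and its variance is $1+o(1)$. Each of the events $\{x\ge(a+y)\sqrt L\}$ and $\{x\le(a-y)\sqrt L\}$ has probability $m^{-y^2/2+o(1)}$.*

*Proof.* The laws are exponential tilts of $\mathbb P_0$, which gives (i).

Let $\psi(\theta)=\log\mathbb E_0e^{\theta x}$. The hypergeometric mean and variance give $\psi'(0)=O(1/v)$ and $\psi''(0)\to1$. Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [17], so $|\psi'''|\le\psi''/v$. Hence $\psi''\to1$ uniformly on $[-L,L]$.

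The cumulant generating function under $\mathbb P_\theta$ is $t\mapsto\psi(\theta+t)-\psi(\theta)$. This proves (ii) and the moment statements in (iii). It also gives

$$L^{-1}\log\mathbb E_{a\sqrt L}\,e^{t\sqrt L\,x}\to at+t^2/2.$$

The Gärtner–Ellis theorem yields the tail estimates. ∎

The same proof gives these tail estimates, with $a=0$, for a standardized $\mathrm{Bin}(m,\alpha)$ variable.

## C Mathematical proofs

### C.1 Proof of Proposition 3.1

The count $K$ is symmetric in the $n$ real points. The rank $R$ is therefore uniform and independent of $(K,\xi)$, and the miscoverage is $\mathbb Eh(K)/n$. If $P=Q$, then $K\sim H(n,N,1)$.

In general, let $\bar P,\bar Q$ be the laws of the pair (score, tie-breaker), ordered lexicographically. They have no atoms. Put $p=\bar P(>t)$ and $q=\bar Q(>t)$. The probability that $K=k$ and the $(J+1)$th largest point is synthetic equals

$$N\int\binom nk p^k(1-p)^{n-k}\binom{N-1}{J-k}q^{J-k}(1-q)^{N-1-J+k}\,\bar Q(dt).$$

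If $0<p,q<1$, the integrand is proportional in $k$ to $H(n,N-1,\omega)$, with $\omega=p(1-q)/(q(1-p))$. Otherwise it vanishes or is concentrated at an endpoint of the support, which is a limit as $\omega\to0$ or $\infty$.

When that point is real, the same calculation gives $H(n-1,N,\omega)$. The law of $K$ is thus a mixture of the laws in (1) and their limits. ∎

### C.2 Proof of Theorem 3.2

We must show that $m/n^\star\to1-w+wV(b)$.

Let $W_1,W_2$ be the standardized numbers of real and synthetic calibration points in $A$. Under $P_\star$ they converge to independent standard normals, denoted by the same letters. Put

$$S=\sqrt{1-w}\,W_1+\sqrt w\,W_2,\qquad D=\sqrt w\,W_1-\sqrt{1-w}\,W_2.$$

In the limit these are independent standard normals, and $W_1=\sqrt{1-w}\,S+\sqrt w\,D$.

**Lower bound on size.** Take procedures satisfying (N) and (G). We may pass to a subsequence on which $m\mathcal E$ converges to a finite limit. Put $\delta_m=\sqrt m\,(T-T')/\sigma$. By (4) and (5), both $\sqrt m\,T$ and $\sqrt m\,T'$ are bounded in $L^2$, and $\mathbb E\delta_m\to0$. Along a further subsequence, $\delta_m$ converges in law, jointly with the counts, to some $\delta\in L^2$ with $\mathbb E\delta=0$. By (5) and Fatou's lemma,

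$$\lim m/n_{\rm eff}\ge\mathbb E\delta^2.$$

Now let $P=P_p$ and $Q=P_q$, where

$$p=\alpha+\frac{(a_1+o(1))\sigma}{\sqrt m},\qquad q=\alpha+\frac{(a_2+o(1))\sigma}{\sqrt N}.$$

The likelihood ratio of the calibration data is a product of two binomial likelihood ratios. Its fourth moment is $(1+O(1/m))^m(1+O(1/N))^N=O(1)$. It converges, jointly with $\delta_m$, to

$$\Lambda=\exp\big(a_1W_1+a_2W_2-(a_1^2+a_2^2)/2\big).$$

Its products with $\sqrt m\,T$ and $\sqrt m\,T'$ are bounded in $L^{4/3}$, and hence uniformly integrable. Since $\varepsilon\sqrt m/\sigma\to b\sqrt w$, equation (6) and (G) give

$$\mathbb E[\delta\Lambda]\ge a_1-b\sqrt w.\tag{8}$$

When $p=q$, condition (N) gives (8) without the last term.

Take $p=q=\alpha+t\sigma/\sqrt{m+N}$. Then $\mathbb E[\delta e^{tS-t^2/2}]\ge t\sqrt{1-w}$ for all real $t$, with equality at zero. Differentiating at zero gives $\mathbb E[\delta S]=\sqrt{1-w}$.

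Next take $(a_1,a_2)=\theta(\sqrt w,-\sqrt{1-w})$ with $\theta>b$. By (8),

$$\mathbb E\big[\delta\,(e^{\theta D-\theta^2/2}-1)\big]\ge\sqrt w\,(\theta-b).$$

The variables $S$ and $e^{\theta D-\theta^2/2}-1$ are orthogonal, with squared norms $1$ and $e^{\theta^2}-1$. Bessel's inequality and a supremum over $\theta$ give $\mathbb E\delta^2\ge1-w+wV(b)$.

**The optimal profile.** Let $b>0$. The supremum defining $V(b)$ is attained at an interior point $\theta=\theta_b$. Stationarity gives

$$\frac{\theta-b}{e^{\theta^2}-1}=\frac{e^{-\theta^2}}\theta=:k_b.$$

The function

$$t\mapsto\mathbb E\,d_b(t+D)=t-k_b(e^{\theta t}-1)$$

is concave, vanishes at zero, and has maximum $b$ at $t=\theta$. Moreover,

$$\mathbb E(D-d_b(D))^2=k_b^2(e^{\theta^2}-1)=V(b).$$

**The guardrail.** Fix $b'\in(0,b)$. Use (2) with $d=d_{b'}$ and a fixed $B$. By Lemma B.1(ii), $\bar d\to\bar d_B:=\mathbb E[d(D)\mid|D|\le B]$. Write $d^B=(d-\bar d_B)\mathbf 1_{[-B,B]}$.

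We claim that $\sup_t\mathbb E\,d^B(t+D)<b$ for large $B$. First, $\bar d_B\to0$. The positive part of $d$ is bounded and has compact support, so for some $t_0$ and all $|t|\ge t_0$,

$$\mathbb E\big[(d\,\mathbf 1_{[-B,B]})(t+D)\big]\le\mathbb E\,d_+(t+D)\le b'.$$

On $|t|\le t_0$, the left side converges uniformly to $\mathbb E\,d(t+D)\le b'$ as $B\to\infty$. This proves the claim.

Now consider $\mathbb E_{\theta_m}[(h-\alpha n)/v]$ along any sequence $\theta_m$. If $\theta_m\to t\in\mathbb R$, it converges to $\mathbb E\,d^B(t+D)$. If $|\theta_m|\to\infty$, it converges to zero by Lemma B.1(i) and (ii). Since $\varepsilon n/v\to b$, the bound (1) is at most $\alpha+\varepsilon$ for large $m$. Also $h=\alpha n+O(\sqrt m)$, so no shrinkage occurs.

For $b=0$, use $d=d^B=0$, which is split conformal prediction.

**The size.** Let $\tau$ be the $J$th smallest value of $U$ among the $m+N$ calibration points. Up to a null set of candidates, $K$ takes one of two values:

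$$K^+=1+\#\{i\le m:U(Z_i)<\tau\}\quad\text{if }U(z)<\tau,$$

$$K^-=\#\{i\le m:U(Z_i)\le\tau\}\quad\text{if }U(z)>\tau.$$

Put $j^\pm=\lfloor h(K^\pm)+\xi\rfloor$, and let $u_1\le u_2$ be the two values $U_{(j^\pm)}$. The excluded set contains $\{U<u_1\}$ and lies in $\{U\le u_2\}$. Therefore

$$I\le\Psi(u_1\wedge\alpha)+\Psi(u_2\vee\alpha).\tag{9}$$

Let $F_m$ be the empirical distribution function of the real values of $U$. Uniformly over $|u-\alpha|\le C/\sqrt m$, we have $F_m(u)-u=F_m(\alpha)-\alpha+o_p(m^{-1/2})$ [18]. Inverting this for the real and pooled samples gives

$$U_{(j)}=\frac jm-\frac{\sigma W_1+o_p(1)}{\sqrt m},\qquad\tau=\alpha-\frac{\sigma S+o_p(1)}{\sqrt{m+N}},$$

uniformly over $j=\alpha m+O(\sqrt m)$. Since $K^\pm=mF_m(\tau)+O(1)$, it follows that $x(K^\pm)=D+o_p(1)$. Hence both $\sqrt m(\alpha-u_i)/\sigma$ converge jointly to

$$W_1-\sqrt w\,d^B(D)=\sqrt{1-w}\,S+\sqrt w\,\big(D-d^B(D)\big).$$

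The ranks $j^\pm$ lie between deterministic ranks $\alpha m\pm O(\sqrt m)$. By (7), $m$ times the right side of (9) is therefore uniformly integrable. Thus

$$\limsup m/n_{\rm eff}\le1-w+w\,\mathbb E\big(D-d^B(D)\big)^2.$$

For $b=0$ this equals $1$. For $b>0$, let $B\to\infty$ and then $b'\uparrow b$. The function $V$ is a finite supremum of convex functions of $b$, so it is continuous on $(0,\infty)$. This completes the proof. ∎

### C.3 Proof of Theorem 3.3

**Lower bound on size in (a).** A procedure satisfying (N) can be viewed as one that takes $m+N$ real points, ignores any further synthetic points, and satisfies (G) with zero slack. Theorem 3.2 then gives $n^\star\le(1+o(1))N$.

Next fix $\eta>0$. Take $Q=P_\star$ and $P=P_p$, with $p=\alpha+(c+\eta)\sigma\sqrt{L/m}$. Let $\Lambda$ be the likelihood ratio of the real calibration sample. By (6) and (G), for large $m$,

$$\mathbb E[\Lambda T]\ge\frac\alpha p\,(p-\alpha-\varepsilon)\ge m^{-1/2}.$$

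Let $q\ge2$ and $q'=q/(q-1)$. A Taylor expansion gives

$$\mathbb E\Lambda^{q'}=\Big(1+(1+o(1))\frac{q'(q'-1)(p-\alpha)^2}{2\sigma^2}\Big)^m=m^{q'(q'-1)(c+\eta)^2/2+o(1)}.$$

Since $0\le T\le1$, Hölder's inequality yields

$$\frac{\mathcal E}{c_0}\ge\mathbb ET^2\ge\mathbb ET^q\ge\frac{(\mathbb E[\Lambda T])^q}{(\mathbb E\Lambda^{q'})^{q/q'}}\ge m^{-\frac q2\left(1+\frac{(c+\eta)^2}{q-1}\right)-o(1)}.$$

Choose $q=\max\{2,1+c\}$ and let $\eta\downarrow0$. This gives $n^\star\le m^{g(c)+o(1)}$.

**Construction.** Fix $0<y<1$ and $0<\eta<\min\{c,y\}/2$. Put $a=c+y-2\eta$, so that $a>y$. Use (2) with

$$B=(a+3)\sqrt L,\qquad d(x)=\begin{cases}x,&x<a\sqrt L,\\-m^{y^2/2},&x\ge a\sqrt L.\end{cases}$$

Let $d_0=d\,\mathbf 1_{[-B,B]}$ and $\Gamma(x)=x-d_0(x)$. Under $H(n,N,1)$, Lemma B.1 gives

$$\mathbb E|\Gamma|\le m^{(y^2-a^2)/2+o(1)}\to0,\qquad\mathbb E\Gamma^2\le m^{y^2-a^2/2+o(1)}.\tag{10}$$

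Indeed, $|\Gamma|\le m^{y^2/2+o(1)}$ on $[a\sqrt L,B]$. The region $|x|>B$ contributes at most $m^{-(a+3)^2/2+o(1)}$, by Hölder's inequality and the bounded moments of $x$. Elsewhere $\Gamma=0$.

Since $|\mathbb Ex|\le n/((n+N)v)$ and the window has probability tending to one,

$$|\bar d|\le C\Big(\frac m{Nv}+\mathbb E|\Gamma|\Big)\to0.\tag{11}$$

As $y<1$, it follows that $h=\alpha n+o(n)$ uniformly.

**The guardrail.** We have $\varepsilon n/v=(c+o(1))\sqrt L$. By Proposition 3.1 and (11), it suffices to show that $\mathbb E_\theta d_0\le(c-\eta+o(1))\sqrt L$ uniformly in $\theta$. We apply Lemma B.1 in three ranges.

- If $\theta\le(c-\eta)\sqrt L$, use $d_0(x)\le x_+$. Stochastic monotonicity and the mean and variance at the right endpoint give the bound.

- If $(c-\eta)\sqrt L\le\theta\le(a+1)\sqrt L$, monotonicity gives
$$\mathbb P_\theta\{a\sqrt L\le x\le B\}\ge m^{-(y-\eta)^2/2+o(1)}-m^{-2+o(1)}.$$
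Hence $\mathbb E_\theta d_0\le a\sqrt L-m^{y^2/2-(y-\eta)^2/2+o(1)}<0$ for large $m$.

- If $\theta\ge(a+1)\sqrt L$, then $\mathbb E_\theta d_0\le a\sqrt L\,\mathbb P_\theta\{x<a\sqrt L\}\le m^{-1/2+o(1)}$.

Thus (G) holds without shrinkage for large $m$.

**The size.** Let $\Xi(k)=|\lfloor h(k)+\xi\rfloor-k|$. For every real $t$, we have $\mathbb E\lfloor t+\xi\rfloor^2\le t^2+|t|$. Also

$$|h(k)-k|\le v\big(|\Gamma(x(k))|+|\bar d|\big),$$

and for large $m$ we have $|\Gamma|\le\Gamma^2$, since $|\Gamma|\ge1$ wherever it is nonzero. With (11), these facts give

$$\mathbb E\,\Xi(K)^2\le C\big(m\,\mathbb E\Gamma^2+m/N\big).\tag{12}$$

Recall $\tau$ and $K^\pm$ from Appendix C.2. The event $U(Z_n)<\tau$ has probability $J/(n+N)\to\alpha$. It is independent of the ordering of the calibration points, which determines $K^\pm$. Therefore (12) also holds for each of $K^+$ and $K^-$.

A candidate with $U(z)<\tau$ is kept only if fewer than $\Xi(K^+)$ real values lie strictly between $U(z)$ and $\tau$. A candidate with $U(z)>\tau$ is excluded only if fewer than $\Xi(K^-)$ do. Let $G$ be the largest gap that the real values leave in $[0,1]$, and put $\Delta=G\max_\pm\Xi(K^\pm)$. Up to a null set,

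$$\widehat C^c\triangle A\subseteq\{U\text{ lies between }\alpha\text{ and }\tau\}\cup\{|U-\tau|\le\Delta\}.$$

Moreover, every candidate with $U(z)<U_{(j_0)}$ is excluded.

Let $\Omega=\{G\le L^2/m,\ U_{(j_0)}\ge\alpha/4\}$. Its complement has probability at most $ne^{-L^2}+e^{-m/C}$ for large $m$. Since $I\le\Psi(U_{(j_0)})+\Psi(1)$ is bounded in $L^2$, the contribution of $\Omega^c$ to $\mathbb EI$ is smaller than every power of $m$. On $\Omega$,

$$I\le\Psi(\tau)+C\Delta\big(|\tau-\alpha|+\Delta\big).\tag{13}$$

The central limit theorem for $\tau$, with (7) for the pooled sample, gives $\mathbb E\Psi(\tau)\sim\kappa\sigma^2/(2N)$. Also $\mathbb E(\tau-\alpha)^2=O(1/N)$. By (10) and (12),

$$\mathbb E[\Delta^2\mathbf 1_\Omega]\le m^{-(1-y^2+a^2/2)+o(1)}+o(1/N).$$

Taking expectations in (13) and using Cauchy–Schwarz gives

$$\mathcal E\le C/N+m^{-(1-y^2+a^2/2)+o(1)}.$$

If $1-y^2+a^2/2>\gamma$, it gives the sharper bound $\mathcal E\le(1+o(1))\kappa\sigma^2/(2N)$.

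As $\eta\downarrow0$ and $y\uparrow\min\{c,1\}$, the exponent $1-y^2+a^2/2$ tends to $g(c)$. This proves (a).

**Proof of (b).** Put $k=(\alpha+\varepsilon)n+\sqrt n$. Let $F$ be the event that at least $k$ of $Z_1,\dots,Z_n$ lie in $A$. Let $F'$ be the event that at least $k-1$ of $Z_1,\dots,Z_m$ do. Under $P_\star$, both have probability $m^{-c^2/2+o(1)}$.

Conditionally on $F$, the real points are exchangeable, and $Z_n\in A$ with probability at least $\alpha+\varepsilon+n^{-1/2}$. The guardrail therefore implies

$$\mathbb E[T\mathbf 1_{F'}]=\mathbb P\big(\{Z_n\in A\cap\widehat C\}\cap F\big)\ge n^{-1/2}\,\mathbb P(F).$$

By (5) and Cauchy–Schwarz,

$$\mathbb EI\ge c_0\,\mathbb ET^2\ge\frac{c_0\,\mathbb P(F)^2}{n\,\mathbb P(F')}=m^{-1-c^2/2+o(1)}.$$

Finally, (4) gives $\mathcal E+\lambda(\mathbb P\{Z_n\notin\widehat C\}-\alpha)\ge\mathbb EI$. This proves (b), along with its extension to procedures that violate (N). ∎

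### C.4 Proof of Theorem 3.4

Keep $Q=P_\star$ throughout.

**Part (a).** Put $\alpha'=\alpha+\varepsilon$ and $\beta=ne_m\alpha'$. If $\beta\ge n$, the conformal set is empty, so assume $\beta<n$.

We use the inequality

$$\mathbb P\Big\{\mathrm{Bin}\Big(m,\frac{k+1}n\Big)\le k\Big\}\ge\frac1{e_m},\qquad0\le k\le m.\tag{14}$$

It is trivial for $k=m$. For $k<m$, the left side is the probability that the $(k+1)$th of $m$ uniform order statistics exceeds its mean. The vector of order statistics is uniform on a simplex in $\mathbb R^m$. Grünbaum's theorem [19] states that a halfspace containing the centroid of a convex body in $\mathbb R^m$ contains at least a fraction $(m/(m+1))^m$ of its volume. This proves (14).

By the layer-cake formula,

$$\mathbb E\mu(\widehat C)=\int_{\{f=0\}}\mathbb P\{z\in\widehat C\}\,\mu(dz)+\int_0^\infty\mathbb P\{Z_n\in\widehat C,\ r(Z_n)>u\}\,du.$$

We show that each integrand is at least its value for the conformal set.

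If $f(z)=0$, apply (G) to $P=(mP_\star+\delta_z)/n$, where $\delta_z$ is a point mass. This gives $\mathbb P\{z\notin\widehat C\}\le\beta$ under $P_\star$. The conformal set excludes $z$ with probability $\min\{1,\beta\}$, as required.

Now fix $E=\{r>u\}$ with $t=P_\star(E)>0$. The conformal set excludes a test point lying in $E$ with probability

$$\frac1n\mathbb E\min\{M',\beta\}=t\,\mathbb E\min\Big\{1,\frac\beta{M+1}\Big\},\tag{15}$$

where $M'\sim\mathrm{Bin}(n,t)$ and $M\sim\mathrm{Bin}(m,t)$. We must bound $\mathbb P\{Z_n\in E\setminus\widehat C\}$ by (15).

*Case 1: $nt\ge\max\{1,\beta\}$.* We have

$$\mathbb E\min\{M',nt\}=nt-\tfrac12\mathbb E|M'-nt|\ge nt-\tfrac12\sqrt{nt}\ge nt/2.$$

Since $\min\{M',\beta\}\ge\frac\beta{nt}\min\{M',nt\}$, expression (15) is at least $\beta/(2n)\ge\alpha'$. The bound follows from (G).

*Case 2: $nt<\max\{1,\beta\}$.* Let $\phi(k)$ be the probability that $Z_n\notin\widehat C$, given that $Z_n$ and exactly $k$ real calibration points lie in $E$. This function does not change when we reweight $E$ to have mass $p$. So (G) gives $p\,\mathbb E_{\mathrm{Bin}(m,p)}\phi\le\alpha'$ for all $p$.

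Let $\phi^*$ be the randomized lower-tail test with the same mean as $\phi$ under $\mathrm{Bin}(m,t)$. By the Neyman–Pearson lemma, it satisfies the same inequality for all $p\ge t$. If $k+1>\beta$, then $p=(k+1)/n>t$. Since $\phi^*$ is nonincreasing, (14) gives

$$\alpha'\ge\frac{k+1}n\cdot\frac{\phi^*(k)}{e_m}.$$

Hence $\phi^*(k)\le\min\{1,\beta/(k+1)\}$ for every $k$. Thus $t\,\mathbb E\phi(M)=t\,\mathbb E\phi^*(M)$ is at most (15).

**Part (b).** Write $a(u)=\mu(\mathcal Z)-\ell(u)$ and $a_\star=a(u_\star)$. Then $a_\star>0$ and $u_\star<1$.

If $p=P\{U\le u_\star\}$, the proposed rule has miscoverage $\alpha ne_m\,p(1-p)^m$. This is at most $\alpha$, because $\max_pp(1-p)^m=1/(ne_m)$. Under $P_\star$, the expected size of the set it excludes is $\alpha ne_m(1-u_\star)^ma_\star$.

For the converse, put $\zeta=ma_\star/(1-u_\star)$. The concave function $a$ lies below $u\mapsto a_\star((1-u_\star)/(1-u))^m$. It touches this function at $u_\star$, where the latter has derivative $\zeta$. Therefore

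$$a(u)\le a_\star+\zeta(u-u_\star)\qquad\text{for all }u\in[0,1].$$

Define $d\nu=\max\{1,\zeta f\}\,d\mu$ and $E=\{\zeta f<1\}$. The Neyman–Pearson lemma gives $\mu(E)\le a(P_\star(E))$, so

$$\nu(\mathcal Z)=\mu(E)+\zeta\big(1-P_\star(E)\big)\le a_\star+\zeta(1-u_\star)=na_\star.$$

Since $\mu\le\nu$ and $P_\star\le\nu/\zeta$, we have $P_\star^{\otimes m}\otimes\mu\le\zeta^{-m}\nu^{\otimes n}$. Applying (G) to $P=\nu/\nu(\mathcal Z)$ gives, for every valid procedure,

$$\mathbb E\mu(\widehat C^c)\le\alpha\,\zeta^{-m}(na_\star)^n=\alpha ne_m(1-u_\star)^ma_\star.$$

The proposed rule attains this bound. ∎
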